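# Total variation thresholds for sample autocovariance matrices of linear time series in moderately high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Aue and Paul showed that, when the dimension $p$ and the sample size $n$ diverge with $p/n\to0$, the renormalized symmetrized sample autocovariance matrices $\mathbf C_\tau$ of an MA($q$) process have the same limiting spectral distribution at all lags $\tau>q$. This article determines how far that invariance extends to the entire law of the matrix. The process is assumed to be real and Gaussian, with symmetric, simultaneously diagonalizable coefficients and a spectral density bounded away from zero. Fix lags $q<\tau<\tau'$, and let $m$ be the smallest odd integer with $mq\ge\tau$. The total variation distance between the laws of $\mathbf C_\tau$ and $\mathbf C_{\tau'}$ tends to zero if $n\gg p^{m/(m-2)}$. If an explicit constant is nonzero, as it is for every nondegenerate MA(1) process, the distance tends to one for $p\ll n\ll p^{m/(m-2)}$, and its limit in the critical window is computed. This gives infinitely many sharp thresholds $p^3,p^{5/3},p^{7/5},\ldots$. All but the first lie in a range where the matrices are asymptotically singular to their Gaussian Wigner approximations. The result follows from a comparison theorem for two Gaussian linear processes at fixed nonzero lags, whose upper bound requires no commutativity.

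## 1 Introduction

This article studies the matrices $\mathbf C_\tau=\sqrt{n/p}\,(\mathbf S_\tau-\boldsymbol\Sigma_\tau)$, where $\mathbf S_\tau$ is the symmetrized lag-$\tau$ sample autocovariance matrix of a $p$-dimensional linear process and $\boldsymbol\Sigma_\tau$ is its mean. The regime is $p,n\to\infty$ with $p/n\to0$. For processes with simultaneously diagonalizable Hermitian coefficients, Wang, Aue and Paul (2017) found the limiting spectral distribution (LSD) of $\mathbf C_\tau$. Their theorem extends the semicircle law of Bai and Yin (1988) and complements the results of Liu, Aue and Paul (2015) for $p/n\to c>0$. Noncommuting coefficients were treated by Bhattacharjee and Bose (2016).

The LSD of Wang, Aue and Paul depends on the lag and the temporal dependence only through a kernel $\mathcal R_\tau(\mathbf a,\mathbf b)$. For an MA($q$) process this kernel is the same for all $\tau>q$, a fact that they propose to use in model diagnostics. It is natural to ask whether equality of the kernels makes *every* statistic of the two matrices behave alike, including extreme eigenvalues and eigenvectors. This is a question about total variation distance.

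The main contribution of this paper is a sharp answer for real Gaussian processes whose spectral density is bounded away from zero, at fixed nonzero lags. In the simultaneously diagonalizable model, $\mathcal R_\tau$ is the first member of a sequence of kernels $\mathcal R^{(2)}_\tau,\mathcal R^{(3)}_\tau,\ldots$. Suppose that the kernels of two matrices agree up to order $m-1$ and differ, on a set of positive limiting measure, at order $m\ge3$. Then the distance between the two laws is
$$2\Phi\Big(\tfrac12\sqrt{K_m\,p^m/n^{m-2}}\Big)-1+o(1),$$
where $\Phi$ is the standard normal distribution function and $K_m>0$ is explicit. Every integer $m\ge3$ occurs. In particular, there is no exponent $\eta>0$ such that equality of the kernels $\mathcal R_\tau$, together with any fixed number of their higher-order versions, forces equal asymptotic laws on the whole range $p\le n^{1-\eta}$ uniformly as $\eta\downarrow 0$: each additional matched kernel moves the threshold by exactly one step.

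The closest earlier results concern Wishart matrices. Jiang and Li (2015) and Bubeck, Ding, Eldan and Rácz (2016) located the transition to the Gaussian orthogonal ensemble at $n\asymp p^3$, and Rácz and Richey (2019) computed the critical profile. Nourdin and Zheng (2022) obtained Wasserstein approximations for correlated observations, under conditions requiring $n\gg p^3$. Brennan, Bresler and Huang (2021, 2022) treated masked matrices, where four-cycles can produce a threshold $p^2$, and matrices with nonnegative weights. For random geometric graphs, see Mao and Wee (2026) on the critical regime and Luo (2026) on the role of four-cycles. All of these works use a Gaussian or Erdős–Rényi reference law.

Chételat and Wells (2019) went beyond the Gaussian regime. They approximated the isotropic Wishart law in total variation by explicit densities $f_k$ when $n^{k+1}\gg p^{k+3}$. The exponents $m/(m-2)$ therefore appear in their work, with $m=k+3$. The matrices studied here come from dependent observations, need not be orthogonally invariant, and have no tractable density. Moreover, for $m\ge5$ both laws under comparison are asymptotically singular to the Gaussian approximation at the threshold. To the author's knowledge, sharp total variation thresholds have not been obtained in this situation.

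The proof uses the fact that, at a nonzero lag, $\mathbf C_\tau$ is conditionally Gaussian given all observations outside a sparse set of times. Conditional Gaussianity also underlies the treatment of bipartite masks by Brennan, Bresler and Huang (2021). Here it is combined with iterated Gaussian integration by parts, as in Nourdin and Peccati (2010), and with an interpolation that slides a smooth window along the time axis. The use of cycle counts to describe a likelihood ratio goes back to Janson (1995); see Banerjee and Ma (2017) for signed cycles.

Section 2 states the results. Sections 3 and 4 contain examples and applications, and Sections 5–7 contain the proofs. Two standard tools are recorded in the Appendix.

## 2 Main results

### 2.1 Assumptions

Consider the linear process
$$X_t=\sum_{\ell=0}^\infty \mathbf A_\ell Z_{t-\ell},\qquad t\in\mathbb Z. \tag{2.1}$$
It is an MA($q$) process if $\mathbf A_\ell=0$ for $\ell>q$.

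**Assumption 2.1.** The following conditions hold.

- **Z** The innovations $Z_t$ are independent $N(0,\mathbf I_p)$ vectors in $\mathbb R^p$.
- **A1** $\mathbf A_\ell=\mathbf U\,\mathrm{diag}(f_\ell(\boldsymbol\alpha_1),\ldots,f_\ell(\boldsymbol\alpha_p))\,\mathbf U^T$. Here $\mathbf U$ is orthogonal, the $\boldsymbol\alpha_i$ lie in a fixed closed set $\mathcal S\subset\mathbb R^d$, and the $f_\ell:\mathcal S\to\mathbb R$ are fixed continuous functions with $\sum_\ell(1+\ell)\|f_\ell\|_\infty<\infty$.
- **A2** The empirical distribution of $\boldsymbol\alpha_1,\ldots,\boldsymbol\alpha_p$ converges weakly to a distribution $F^{\mathcal A}$.
- **A3** The function $\psi(\mathbf a,\theta)=|\sum_\ell f_\ell(\mathbf a)e^{\mathrm i\ell\theta}|^2$ is bounded away from zero on $\mathcal S\times[0,2\pi]$.

The normalization $\mathbf A_0=\mathbf I_p$ is allowed but not required. For a fixed lag $\tau\ge1$, put
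$$\mathbf S_\tau=\frac1{2(n-\tau)}\sum_{t=\tau+1}^n(X_tX_{t-\tau}^T+X_{t-\tau}X_t^T),\qquad \boldsymbol\Sigma_\tau=\mathbb E\mathbf S_\tau,\qquad \mathbf C_\tau=\sqrt{\frac np}\,(\mathbf S_\tau-\boldsymbol\Sigma_\tau).$$
Limits are taken under
$$p,n\to\infty,\qquad p/n\to0. \tag{2.2}$$
The notation $d_{TV}(Y,Y')$ refers to the distance between the marginal laws of $Y$ and $Y'$. For $j\ge2$, define
$$\mathcal R^{(j)}_\tau(\mathbf a_1,\ldots,\mathbf a_j)=\frac1{2\pi}\int_0^{2\pi}\cos^j(\tau\theta)\prod_{r=1}^j\psi(\mathbf a_r,\theta)\,d\theta. \tag{2.3}$$
Then $\mathcal R_\tau=\mathcal R_\tau^{(2)}$ is the kernel of Wang, Aue and Paul (2017). For given $m$, write $\Pi=\prod_{r=1}^m\mathcal R_\tau(\mathbf a_r,\mathbf a_{r+1})$, with $\mathbf a_{m+1}=\mathbf a_1$. By **A3**, $\Pi$ is bounded away from zero.

### 2.2 Result for MA($q$) processes

**Theorem 2.1.** *Let $(X_t)$ be an MA($q$) process, $q\ge1$, satisfying Assumption 2.1. Fix lags $q<\tau<\tau'$, and let $m$ be the smallest odd integer with $mq\ge\tau$. Put*
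$$\gamma_h=\frac1{2\pi}\int_0^{2\pi}\cos(h\theta)\prod_{r=1}^m\psi(\mathbf a_r,\theta)\,d\theta,\qquad K=\frac{4^{1-m}}{2m}\binom{m}{(m-1)/2}^2\int\frac{(\gamma_\tau-\gamma_{\tau'})^2}{\Pi}\,d(F^{\mathcal A})^{\otimes m}.$$
*Then the following statements hold under (2.2).*

*(a) If $n/p^{m/(m-2)}\to\infty$, then $d_{TV}(\mathbf C_\tau,\mathbf C_{\tau'})\to0$.*

*(b) If $K>0$, then*
$$d_{TV}(\mathbf C_\tau,\mathbf C_{\tau'})=2\Phi\Big(\tfrac12\sqrt{K\,p^m/n^{m-2}}\Big)-1+o(1).$$
*In particular, the distance tends to one if $n/p^{m/(m-2)}\to0$.*

*(c) If $f_0f_q$ is not $F^{\mathcal A}$-almost everywhere zero, and either $q=1$ or $\tau=mq$, then $K>0$.*

For $m\ge5$ the threshold lies below $p^2$. The next result shows that part (a) cannot then be obtained by comparing both matrices with a Gaussian Wigner matrix.

**Proposition 2.1.** *Let $(X_t)$ satisfy Assumption 2.1, and fix $\tau\ge1$. Let $\boldsymbol\Xi$ be a symmetric Gaussian matrix with independent entries on and above the diagonal, whose off-diagonal entries are centered with variances uniformly $O(1/p)$. If (2.2) holds and $n/p^2\to0$, then $d_{TV}(\mathbf U^T\mathbf C_\tau\mathbf U,\boldsymbol\Xi)\to1$.*

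### 2.3 Intuition for the thresholds

This subsection is heuristic and is not used in the proofs. Let $W=\sqrt p\,\mathbf U^T\mathbf C_\tau\mathbf U$. For distinct indices, the cycle $W_{i_1i_2}W_{i_2i_3}\cdots W_{i_ji_1}$ has variance of order one and mean close to $n^{1-j/2}\mathcal R_\tau^{(j)}(\boldsymbol\alpha_{i_1},\ldots,\boldsymbol\alpha_{i_j})$. There are about $p^j/(2j)$ such cycles. A discrepancy in the $j$th kernel should therefore be visible when $p^j/n^{j-2}$ is large.

For an MA($q$) process, the mean of a cycle is a sum over closed paths in time. Each path has $j$ steps of size $\pm\tau$ and $j$ steps of size at most $q$. If $j$ is odd, the long steps cannot cancel among themselves, so the path can close only if $jq\ge\tau$. This explains the value of $m$. The main work is to show that no other statistic detects the lag earlier.

### 2.4 Extension to linear processes

Let $(X_t')$ be a second process satisfying Assumption 2.1, with the same $\mathbf U$, $\mathcal S$ and $\boldsymbol\alpha_i$, but possibly different functions $f_\ell'$. Primes denote quantities computed from this process.

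**Theorem 2.2.** *Fix $\tau,\tau'\ge1$ and $m\ge3$. Suppose that $\mathcal R^{(j)}_\tau=\mathcal R'^{(j)}_{\tau'}$ on $\mathcal S^j$ for $2\le j<m$, and that*
$$K_m=\frac1{2m}\int\frac{\big(\mathcal R^{(m)}_\tau-\mathcal R'^{(m)}_{\tau'}\big)^2}{\Pi}\,d(F^{\mathcal A})^{\otimes m}>0.$$
*Then, under (2.2),*
$$d_{TV}(\mathbf C_\tau,\mathbf C'_{\tau'})=2\Phi\Big(\tfrac12\sqrt{K_m\,p^m/n^{m-2}}\Big)-1+o(1).$$

**Remark 2.1.** If all coefficient matrices are multiples of $\mathbf I_p$, both laws are orthogonally invariant. Each is then recovered from its eigenvalues by an independent Haar rotation. In this case Theorems 2.1 and 2.2, including the lower bounds, hold verbatim for the vectors of ordered eigenvalues.

### 2.5 Relaxation of the commutativity condition

Let $(X_t)$ be any centered stationary Gaussian process in $\mathbb R^p$. Write $\Gamma(h)=\mathbb E[X_{t+h}X_t^T]$ and $\Psi(\theta)=\sum_h\Gamma(h)e^{-\mathrm ih\theta}$. Assume that, for a constant $L$ not depending on $p$,

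- **B1** $\sum_h(1+|h|)\|\Gamma(h)\|\le L$;
- **B2** $\Psi(\theta)\ge L^{-1}\mathbf I_p$ for all $\theta$.

These conditions follow from Assumption 2.1. For a real symmetric matrix $\Theta$, define
$$Q_j(\Theta)=\frac1{2\pi}\int_0^{2\pi}\cos^j(\tau\theta)\,\mathrm{Tr}\big[(\Theta\Psi(\theta))^j\big]\,d\theta.$$
Define $Q'_j$ in the same way from a second process and a lag $\tau'$.

**Theorem 2.3.** *Let both processes satisfy **B1** and **B2**. Fix $\tau,\tau'\ge1$, $m\ge3$ and $\eta\in(0,1)$. If $Q_j=Q_j'$ for $2\le j<m$, and $2\le p\le n^{1-\eta}$, then*
$$d_{TV}(\mathbf C_\tau,\mathbf C'_{\tau'})\le C\Big(\sqrt{p^m/n^{m-2}}+n^{-\eta/2}\Big),$$
*where $C$ depends only on $L,\tau,\tau',m,\eta$.*

**Corollary 2.1.** *Theorem 2.1(a) holds for every Gaussian MA($q$) process satisfying **B1** and **B2**, whether or not its coefficients are symmetric or commute.*

## 3 Examples

**Example 3.1.** Let $X_t=Z_t+aZ_{t-1}$ with $0<|a|<1$. The LSD of $\mathbf C_\tau$ is the same semicircle law for all $\tau\ge2$. By Theorem 2.1, the laws of $\mathbf C_\tau$ and $\mathbf C_{\tau'}$, for any fixed $\tau'>\tau$, merge at the following sample sizes.

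| Lag $\tau$ | $2,3$ | $4,5$ | $6,7$ | $2k,\ 2k+1$ |
|---|---|---|---|---|
| Threshold for $n$ | $p^3$ | $p^{5/3}$ | $p^{7/5}$ | $p^{(2k+1)/(2k-1)}$ |

For $\tau=5$, one has $\gamma_5=a^5$, $\gamma_{\tau'}=0$ and $\mathcal R_\tau=(1+4a^2+a^4)/2$. Hence $K=\frac54a^{10}(1+4a^2+a^4)^{-5}$.

**Example 3.2.** Compare the same process with the white noise $X_t'=(1+4a^2+a^4)^{1/4}Z_t$, at a common lag $\tau\ge4$. The second kernels agree and the third kernels vanish. Let $\langle\cdot\rangle$ denote the average over $[0,2\pi]$. The fourth kernels are $\frac38\langle\psi^4\rangle$ and $\frac38\langle\psi^2\rangle^2$, which differ because $\psi$ is not constant. The threshold is $p^2$.

**Example 3.3.** Every even $m\ge4$ occurs in Theorem 2.2. By the Fejér–Riesz theorem,
$$\psi_\pm(\theta)=3+\cos\theta\pm\cos((m-1)\theta)$$
are the functions $\psi$ of two MA($m-1$) processes with real scalar coefficients. At a common lag $\tau>m(m-1)$, their kernels of order $j\le m$ are $\langle\cos^j\theta\rangle\langle\psi_\pm^j\rangle$. For odd $l$, the average $\langle\cos^k\theta\,\cos^l((m-1)\theta)\rangle$ vanishes unless $k\ge m-1$. Thus $\langle\psi_+^j\rangle=\langle\psi_-^j\rangle$ for $j<m$, whereas $\langle\psi_+^m\rangle-\langle\psi_-^m\rangle=m2^{2-m}$.

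**Example 3.4.** For Gaussian white noise satisfying **B1** and **B2**, no $Q_j$ depends on $\tau\ge1$. Apply Theorem 2.3 with $m$ large. It follows that any two fixed nonzero lags have asymptotically the same law whenever $p\le n^{1-\eta}$ for some fixed $\eta>0$.

## 4 Applications

Under an MA($q$) null hypothesis, $\mathbf C_\tau=\sqrt{n/p}\,\mathbf S_\tau$ is observable for $\tau>q$. Theorem 2.1 determines when the null distribution of an arbitrary statistic, simulated at one lag, can be reused at another. Take $n\asymp p^{3/2}$ in Example 3.1. All fixed lags from $6$ onward are then interchangeable. Each of the lags $2,3,4,5$ can be distinguished from any later lag with error probabilities tending to zero, although the LSDs coincide.

The results also bound the power of model diagnostics. In Example 3.2, if $n\gg p^2$, no test based on the single matrix $\mathbf S_\tau$ has power asymptotically exceeding its size. This statement concerns one lag at a time and does not restrict procedures that combine several lags.

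In the critical window of Theorem 2.2, the proof identifies an optimal test. Thresholding the weighted cycle count defined by (6.3) and (6.4) asymptotically minimizes the sum of the two error probabilities.

## 5 Proof of Theorem 2.3

Let $\mathbb S$ be the space of real symmetric $p\times p$ matrices, with the Frobenius inner product and an orthonormal basis $(E_e)$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and the operator norm is $\|\cdot\|$. For a random tensor, put $\|R\|_2=(\mathbb E|R|^2)^{1/2}$. For a tensor $c$ over $\mathbb S$, write $c(\Theta)=c(\Theta,\ldots,\Theta)$. This polynomial determines the symmetric part of $c$, which is all that matters when $c$ is paired with a derivative $\nabla^jg$. Test functions $g$ belong to $C_c^\infty(\mathbb S)$.

Constants may depend on $L,\tau,\tau',m,\eta$ and on the fixed orders and degrees that appear. Small values of $n$ are absorbed into the constants. Put
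$$\delta_n=p^{m/2}n^{1-m/2},\qquad \bar\tau=\max\{\tau,\tau'\}.$$

### 5.1 An interpolating path

Take the two processes to be independent. For a weight $w:\mathbb Z\to[0,2]$ supported in $[1,2n]$, define
$$W[w]=\frac1{2\sqrt n}\sum_tw(t)\big(X_tX_{t-\tau}^T+X_{t-\tau}X_t^T-2\boldsymbol\Sigma_\tau\big).$$
Define $W'[w]$ likewise from $X'$ and $\tau'$. Then $\sqrt p\,\mathbf C_\tau=W[w_*]$ with $w_*=\frac n{n-\tau}\mathbf 1_{(\tau,n]}$, and similarly $\sqrt p\,\mathbf C'_{\tau'}=W'[w_*']$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. For a bandwidth $1\le b\le n$, put
$$v_x(t)=\mathbf 1_{\{t\ge1\}}\,\chi\big((t-x)/b\big),\qquad 0\le x\le n.$$
Define pairs of weights $(w_s,w_s')$, $s\in[-1,2]$, as follows.

- On $[-1,0]$, interpolate linearly from $(0,w_*')$ to $(v_0,v_n)$.
- On $[0,1]$, take $(v_{ns},v_{n(1-s)})$.
- On $[1,2]$, interpolate linearly from $(v_n,v_0)$ to $(w_*,0)$.

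The path $W_s=W[w_s]+W'[w_s']$ joins $\sqrt p\,\mathbf C'_{\tau'}$ to $\sqrt p\,\mathbf C_\tau$. Let $\bar s$ be the point of $[0,1]$ nearest to $s$, and let dots denote derivatives in $s$. The construction has three immediate properties.

- **P1** For each $s$, one of $w_s,w_s'$ is at least one throughout $(\bar\tau,n/2]$.
- **P2** The weights $w_s$ and $w_s'$ are within $\ell^1$-distance $Cb$ of the indicators of $[1,n\bar s]$ and $[1,n(1-\bar s)]$, respectively.
- **P3** The $\ell^1$-norms of $\dot w_s$ and $\dot w_s'$ are at most $Cn$ for $s\in(0,1)$, and at most $Cb$ for $s\notin[0,1]$.

In the rest of this section, $b=n^{\eta/2}$.

Stack $X_t$ and $X_t'$, for $-\bar\tau<t\le2n$, into a vector $\mathbf x=T^{1/2}z$, where $z$ is standard Gaussian. Conditions **B1** and **B2** give $L^{-1}I\le T\le LI$. One can write
$$\langle\Theta,W_s\rangle=z^TB(\Theta)z-\mathrm{Tr}\,B(\Theta),\qquad B(\Theta)=T^{1/2}(D\otimes\Theta)T^{1/2}. \tag{5.1}$$
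Here $D=D_s$ is a symmetric matrix of order $O(n)$, with one diagonal block for each process. The first block has entries $w_s(t)/(2\sqrt n)$ at positions $(t,t-\tau)$ and $(t-\tau,t)$, and the second block is analogous. Hence $\|D\|\le2n^{-1/2}$.

Put $B_e=B(E_e)$. One has $B_e^2\le L\,T^{1/2}(D^2\otimes E_e^2)T^{1/2}$ and $\sum_eE_e^2=\frac{p+1}2\mathbf I_p$. Together with **P3**, this gives
$$|B(\Theta)|\le C|\Theta|,\qquad \Big\|\sum_eB_e^2\Big\|\le C\,\frac pn,\qquad \|\dot W_s\|_2\le Cn^2. \tag{5.2}$$

### 5.2 Integration by parts

The first lemma removes derivatives from a test function without any loss in the dimension.

**Lemma 5.1.** *Let $R$ be a tensor of order $j$ over $\mathbb S$ whose entries are polynomials in $z$ of degree at most $r$. Then, uniformly in $s$,*
$$\big|\mathbb E\langle R,\nabla^jg(W_s)\rangle\big|\le C\|R\|_2\|g\|_\infty.$$

*Proof.* *Step 1: A conditionally Gaussian representation.* By **P1** and symmetry, assume that $w=w_s\ge1$ on $(\bar\tau,n/2]$. Let $\mathcal I$ be the set of multiples of $3\tau$ in this interval, so that $\#\mathcal I\ge cn$. Let $\mathcal F$ be generated by all components of $\mathbf x$ except $(X_t)_{t\in\mathcal I}$. No two elements of $\mathcal I$ differ by $\tau$. Therefore
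$$\langle\Theta,W_s\rangle=\frac1{\sqrt n}\sum_{t\in\mathcal I}X_t^T\Theta V_t+(\text{an }\mathcal F\text{-measurable term}),$$
where $V_t=w(t)X_{t-\tau}+w(t+\tau)X_{t+\tau}$ is $\mathcal F$-measurable.

The conditional covariance of $(X_t)_{t\in\mathcal I}$ is a Schur complement of $T$, and hence is at least $L^{-1}I$. Let $V$ be the matrix with columns $V_t$. It follows that
$$\mathrm{Var}\big(\langle\Theta,W_s\rangle\mid\mathcal F\big)\ge\lambda|\Theta|^2,\qquad \lambda=\frac{\lambda_{\min}(VV^T)}{Ln}.$$
Thus $W_s=\mu+My$, where $y$ is standard Gaussian and independent of $\mathcal F$, the pair $(\mu,M)$ is $\mathcal F$-measurable, and $MM^T\ge\lambda I$. Given $\mathcal F$, the vector $z$ is affine in $y$.

*Step 2: Negative moments of $\lambda$.* The $V_t$ involve disjoint sets of times, and $w(t)\ge1$ on $\mathcal I$. Their joint covariance is therefore at least $L^{-1}I$. In distribution, $V=V^0+L^{-1/2}Y$, where $Y$ has independent standard Gaussian entries and is independent of $V^0$.

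Let $P$ be the orthogonal projection onto a subspace of $\ker V^0$ of dimension $N=\#\mathcal I-p$, chosen as a function of $V^0$. Then $VV^T\ge VPV^T=L^{-1}YPY^T$. The matrix $YPY^T$ is Wishart with $N$ degrees of freedom, and $N-p\ge c'n$. Lemma A.2 yields $\mathbb E\lambda^{-j}\le C$.

*Step 3: Removing the derivatives.* Put $M^+=M^T(MM^T)^{-1}$, so that $MM^+=I$ and $\|M^+\|\le\lambda^{-1/2}$. With $\tilde g(y)=g(\mu+My)$,
$$\langle R,\nabla^jg(W_s)\rangle=\big\langle(M^+)^{\otimes j}R,\nabla^j\tilde g(y)\big\rangle.$$
Integrate by parts $j$ times in $y$. Each integration raises the polynomial degree by one. Lemma A.1(a),(b) therefore bounds the conditional expectation in absolute value by
$$\big[(r+1)\cdots(r+j)\big]^{1/2}\,\lambda^{-j/2}\,\mathbb E\big[|R|^2\mid\mathcal F\big]^{1/2}\,\|g\|_\infty.$$
The Cauchy–Schwarz inequality and Step 2 finish the proof. ∎

The second lemma goes in the opposite direction. Let $F$ be a tensor of order $j\ge0$ whose entries lie in the $r$th Wiener chaos of $z$, where $r\ge2$. With $\partial^*$ as in Lemma A.1, define two tensors of order $j+1$ by
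$$(\mathcal KF)_e=\frac2r\,\partial^*(B_e\nabla_zF),\qquad(\mathcal LF)_e=\frac2r\,\mathrm{Tr}(B_e\nabla_z^2F).$$

**Lemma 5.2.** *The entries of $\mathcal KF$ and $\mathcal LF$ lie in the chaoses of orders $r$ and $r-2$, respectively. Moreover,*
$$\mathbb E\langle F,\nabla^jg(W_s)\rangle=\mathbb E\langle\mathcal KF+\mathcal LF,\nabla^{j+1}g(W_s)\rangle,$$
$$\|\mathcal KF\|_2\le C\sqrt{p/n}\,\|F\|_2,\qquad\|\mathcal LF\|_2\le C\|F\|_2.$$

*Proof.* The chaos orders follow from Lemma A.1(c). For the identity, write $F=r^{-1}\partial^*\nabla_zF$ and integrate by parts. Then use $\nabla_z\langle E_e,W_s\rangle=2B_ez$ and
$$z\cdot B_e\nabla_zF=\partial^*(B_e\nabla_zF)+\mathrm{Tr}(B_e\nabla_z^2F).$$
By Lemma A.1(b) and (5.2),
$$\|\mathcal KF\|_2^2\le C\sum_e\mathbb E|B_e\nabla_zF|^2\le C\,\frac pn\,\|F\|_2^2.$$
For any matrix $N$, (5.2) also gives
$$\sum_e\mathrm{Tr}(B_eN)^2=\sup_{|\Theta|=1}\mathrm{Tr}(B(\Theta)N)^2\le C|N|^2.$$
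Applying this to $N=\nabla_z^2F$ proves the last bound. ∎

### 5.3 Cumulants along the path

For $j\ge2$, let $c_j(t_1,\ldots,t_j)$ be the tensor
$$(\Theta_1,\ldots,\Theta_j)\mapsto\mathrm{cum}\big(X_{t_1}^T\Theta_1X_{t_1-\tau},\ldots,X_{t_j}^T\Theta_jX_{t_j-\tau}\big).$$
By Wick's formula, it is a sum of $2^{j-1}(j-1)!$ terms
$$\mathrm{Tr}\big[\Theta_{\pi_1}\Gamma(h_1)\cdots\Theta_{\pi_j}\Gamma(h_j)\big].$$
Here $\pi$ is a cyclic ordering, and $h_r$ equals $t_{\pi_r}-t_{\pi_{r+1}}$ up to a shift in $\{0,\pm\tau\}$ determined by the pairing.

As a tensor over all $p\times p$ matrices, such a term has norm $\prod_r|\Gamma(h_r)|\le p^{j/2}\prod_r\|\Gamma(h_r)\|$. Restriction to $\mathbb S$ can only decrease the norm. Write $u=(0,u_2,\ldots,u_j)$ and $u^*=\max_r|u_r|$. Then **B1** gives
$$\sum_u(1+u^*)\,|c_j(u)|\le Cp^{j/2}. \tag{5.3}$$

By stationarity, $\bar c_j=\sum_uc_j(u)$ is a symmetric tensor. In each Wick term, $\sum_rh_r$ is a sum of $j$ numbers $\pm\tau$, whose signs record the orientations of the $j$ factors. Fourier inversion and summation over these signs give
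$$\bar c_j(\Theta)=2^{j-1}(j-1)!\,Q_j(\Theta). \tag{5.4}$$
Define $\bar c_j'$ likewise, and let $\kappa_j(s)$ be the $j$th cumulant tensor of $W_s$.

**Lemma 5.3.** *For every fixed $j\ge2$,*
$$\int_{-1}^2\Big|\dot\kappa_j(s)-\mathbf 1_{[0,1]}(s)\,n^{1-j/2}(\bar c_j-\bar c_j')\Big|\,ds\le Cb\,(p/n)^{j/2}.$$

*Proof.* Cumulants add over the two independent processes. The $j$th cumulant tensor of $W[w]$ is
$$n^{-j/2}\sum_uc_j(u)\sum_t\prod_{r=1}^jw(t+u_r).$$
Outside $[0,1]$, **P3** and (5.3) give $|\dot\kappa_j(s)|\le Cb(p/n)^{j/2}$.

Now take $w=v_x$, fix $u$, and put $\phi(y)=\prod_r\chi((y+u_r)/b)$. This function equals one for $y\le-u^*$ and zero for $y\ge b$. With $t_0=1-\min_ru_r\le1+u^*$,
$$d_u(x):=\frac d{dx}\sum_t\prod_rv_x(t+u_r)=-\sum_{t\ge t_0}\phi'(t-x).$$
This quantity is bounded uniformly in $u$ and $x$. If $x\ge2u^*+1$, all terms with $t<t_0$ vanish, so the sum may be extended over $\mathbb Z$.

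Every term in the Leibniz expansion of $\phi^{(N+1)}$ is $O(b^{-N-1})$ and is supported in an interval of length $b$. Thus $\|\phi^{(N+1)}\|_{L^1}\le C_Nb^{-N}$, uniformly in $u$. For $N\ge2$ and $x\ge2u^*+1$, Poisson summation gives
$$d_u(x)=-\int\phi'+O(b^{-N})=1+O(b^{-N}).$$
Choose $N\ge2/\eta$, so that $nb^{-N}\le1$. Then $\int_0^n|d_u(x)-1|\,dx\le C(1+u^*)$. Sum over $u$ using (5.3), and substitute $x=ns$ for the first process and $x=n(1-s)$ for the second. ∎

### 5.4 The differential equation

**Lemma 5.4.** *Under the assumptions of Theorem 2.3, there is a function $\varepsilon(s)$, not depending on $g$, such that for $s\in(-1,2)\setminus\{0,1\}$,*
$$\Big|\frac d{ds}\mathbb Eg(W_s)-\mathbf 1_{[0,1]}(s)\,\frac{n^{1-m/2}}{m!}\big\langle\bar c_m-\bar c_m',\mathbb E\nabla^mg(W_s)\big\rangle\Big|\le\varepsilon(s)\|g\|_\infty,$$
*and $\int_{-1}^2\varepsilon(s)\,ds\le C\big(n^{-\eta/2}+\delta_n\sqrt{p/n}\big)$.*

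*Proof.* The derivative equals $\mathbb E\langle\dot W_s,\nabla g(W_s)\rangle$, and the entries of $\dot W_s$ lie in the second chaos. Repeated use of Lemma 5.2 gives, for every $J\ge2$,
$$\frac d{ds}\mathbb Eg(W_s)=\sum_{j=2}^J\big\langle\mathcal L\mathcal K^{j-2}\dot W_s,\mathbb E\nabla^jg(W_s)\big\rangle+\mathbb E\big\langle\mathcal K^{J-1}\dot W_s,\nabla^Jg(W_s)\big\rangle. \tag{5.5}$$

Evaluate all tensor arguments at $\Theta$, and write $B=B(\Theta)$. On the centered quadratic form with symmetric matrix $N$, the operator $\mathcal K$ replaces $N$ by $BN+NB$, and $\mathcal L$ returns the constant $2\,\mathrm{Tr}(BN)$. Since $\kappa_j(s)(\Theta)=2^{j-1}(j-1)!\,\mathrm{Tr}\,B^j$,
$$(\mathcal L\mathcal K^{j-2}\dot W_s)(\Theta)=2^{j-1}\,\mathrm{Tr}(B^{j-1}\dot B)=\frac1{j!}\,\dot\kappa_j(s)(\Theta).$$

By Lemmas 5.1 and 5.2 and (5.2), the last term of (5.5) is at most $Cn^2(p/n)^{(J-1)/2}\|g\|_\infty$ in absolute value. For a fixed $J\ge\max\{m,1+6/\eta\}$, this is at most $Cn^{-1}\|g\|_\infty$.

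In the other terms, replace $\dot\kappa_j(s)$ by $\mathbf 1_{[0,1]}(s)n^{1-j/2}(\bar c_j-\bar c_j')$. Lemmas 5.1 and 5.3 bound the integrated error by $Cbp/n\le Cn^{-\eta/2}$, per unit of $\|g\|_\infty$. The resulting terms with $j<m$ vanish by (5.4). Those with $j>m$ contribute at most $C\delta_n\sqrt{p/n}\,\|g\|_\infty$, by (5.3) and Lemma 5.1. ∎

By (5.3) and Lemma 5.1, the main term in Lemma 5.4 is at most $C\delta_n\|g\|_\infty$ in absolute value. Integrating over $s$ and taking the supremum over $\|g\|_\infty\le1$ proves Theorem 2.3. ∎

## 6 Proof of Theorem 2.2

Conjugating by $\mathbf U$, assume that $\mathbf U=\mathbf I_p$. For $\mathbf i=(i_1,\ldots,i_j)$, write $\mathcal R^{(j)}(\mathbf i)$ and $\mathcal R'^{(j)}(\mathbf i)$ for the two kernels at $(\boldsymbol\alpha_{i_1},\ldots,\boldsymbol\alpha_{i_j})$. Since $\Psi$ is diagonal,
$$Q_j(\Theta)=\sum_{\mathbf i}\mathcal R^{(j)}(\mathbf i)\,\Theta_{i_1i_2}\Theta_{i_2i_3}\cdots\Theta_{i_ji_1}. \tag{6.1}$$
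Thus the hypothesis of Theorem 2.2 implies that $Q_j=Q_j'$ for $2\le j<m$. It suffices to consider subsequences along which $\delta_n$ converges in $[0,\infty]$.

### 6.1 Cycle statistics

In this subsection $p\le n$, the bandwidth $b\in[1,n]$ is arbitrary, and no agreement of kernels is needed before (6.4).

Let $x_i$ collect the $i$th coordinates of both processes over time. These vectors are independent, and their covariance matrices $T_i$ have bounded norm. For $i\ne k$, one has $(W_s)_{ik}=x_i^TDx_k$. Put $t_j(\mathbf i)=\mathrm{Tr}(T_{i_1}D\cdots T_{i_j}D)$. Then, uniformly in $\mathbf i$ and $s$,
$$t_j(\mathbf i)=n^{1-j/2}\Big[\bar s\,\mathcal R^{(j)}(\mathbf i)+(1-\bar s)\,\mathcal R'^{(j)}(\mathbf i)+O(b/n)\Big]. \tag{6.2}$$

To verify this, expand the contribution of the first process as a sum over closed paths. A path alternates steps $h_1,\ldots,h_j$ with steps $\pm\tau$, and contributes
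$$n^{-j/2}\,2^{-j}\prod_r\Gamma(h_r)_{i_ri_r}\sum_t\prod_rw_s(t+u_r),$$
where $|u_r|\le j\tau+\sum_k|h_k|$. By **P2**, the sum over $t$ equals $n\bar s+O(b+\sum_k|h_k|)$. The coefficients $2^{-j}\prod_r\Gamma(h_r)_{i_ri_r}$ sum over all closed paths to $\mathcal R^{(j)}(\mathbf i)$, and **B1** controls the error. The second process is treated in the same way.

Let $\sum^*$ denote summation over $m$-tuples of distinct indices. For coefficients satisfying $|\rho(\mathbf i)|\le Cn^{1-m/2}$, define
$$H(W)=\sum\nolimits^*\rho(\mathbf i)\,W_{i_1i_2}W_{i_2i_3}\cdots W_{i_mi_1}. \tag{6.3}$$

**Lemma 6.1.** *One has $\mathbb EH(W_s)=\sum^*\rho(\mathbf i)t_m(\mathbf i)$ and $H(W_s)-\mathbb EH(W_s)=F+F_0$, where*
$$F=\sum\nolimits^*\rho(\mathbf i)\,\mathrm{Tr}(Y_{i_1}D\cdots Y_{i_m}D),\qquad Y_i=x_ix_i^T-T_i.$$
*The variable $F$ lies in the chaos of order $2m$. Moreover, $\|F\|_2\le C\delta_n$ and $\|F_0\|_2\le C\delta_n\sqrt{p/n}$.*

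*Proof.* Each cycle in (6.3) equals $\mathrm{Tr}\prod_r(x_{i_r}x_{i_r}^TD)$. Substitute $x_ix_i^T=T_i+Y_i$. This gives $H(W_s)=\sum_SH_S$, where $S\subset\{1,\ldots,m\}$ is the set of positions at which $Y$ is chosen. Then $H_\emptyset$ is the mean and $H_{\{1,\ldots,m\}}=F$. By independence of the $x_i$, the variable $H_S$ lies in the chaos of order $2\#S$.

Let $\#S=k\ge1$, and denote the selected indices in cyclic order by $j_1,\ldots,j_k$. A single trace in $H_S$ is obtained from $\prod_{r=1}^kx_{j_r}^TN_rx_{j_{r+1}}$ by centering with respect to each of $x_{j_1},\ldots,x_{j_k}$. This operation is an orthogonal projection in $L^2$.

The matrix $N_r$ is a product of covariance matrices and $m_r$ copies of $D$, where $\sum_rm_r=m$. Hence $|N_r|\le Cn^{(1-m_r)/2}$. For $k\ge2$, each factor is a bilinear form in two independent vectors. Hölder's inequality and Lemma A.1(b) then bound the $L^2$-norm of the trace by
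$$C\prod_r|N_r|\le Cn^{(k-m)/2}.$$
For $k=1$ the same bound follows from the variance formula for a quadratic form.

Traces with different sets $\{j_1,\ldots,j_k\}$ are orthogonal. There are at most $p^k$ such sets, and each occurs in at most $k!\,p^{m-k}$ terms. Consequently,
$$\|H_S\|_2\le Cn^{1-m/2}\,p^{k/2}\,p^{m-k}\,n^{(k-m)/2}=C\delta_n(p/n)^{(m-k)/2}.$$
Summing over $S$ proves the lemma. ∎

For Theorem 2.2, put $\Delta=\mathcal R^{(m)}-\mathcal R'^{(m)}$ and choose
$$\rho(\mathbf i)=\frac{n^{1-m/2}}{2m}\,\frac{\Delta(\mathbf i)}{\Pi(\mathbf i)}. \tag{6.4}$$
Define
$$G=H-n^{1-m/2}\sum\nolimits^*\rho(\mathbf i)\mathcal R'^{(m)}(\mathbf i),\qquad\sigma_n^2=\frac{n^{2-m}}{2m}\sum\nolimits^*\frac{\Delta(\mathbf i)^2}{\Pi(\mathbf i)}.$$
The function $\Delta^2/\Pi$ is bounded and continuous. By **A2**, $\sigma_n^2=(K_m+o(1))\delta_n^2$. Lemma 6.1 and (6.2) give
$$\mathbb EG(W_s)=\bar s\,\sigma_n^2+O(\delta_n^2b/n),\qquad\mathrm{Var}\,G(W_s)\le C\delta_n^2. \tag{6.5}$$

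### 6.2 Lower bounds

Suppose that $\delta_n\to\infty$, and take $b=1$. By (6.5), the means of $G$ at the two ends of the path differ by $(K_m+o(1))\delta_n^2$, while both standard deviations are $O(\delta_n)$. Chebyshev's inequality gives $d_{TV}(\mathbf C_\tau,\mathbf C'_{\tau'})\to1$. This proves Theorem 2.2 in this case.

*Proof of Proposition 2.1.* Let $X'$ be an independent copy of $X$. Use (6.3) with $m=4$, $\rho=1/n$, $b=1$ and $s=2$. By **A3**, $\mathcal R^{(4)}$ is bounded below by a positive constant. Hence $H(\sqrt p\,\mathbf C_\tau)$ has mean at least $cp^4/n^2$ and standard deviation $O(p^2/n)$.

For $\sqrt p\,\boldsymbol\Xi$, different four-cycles are centered and orthogonal. Thus $H(\sqrt p\,\boldsymbol\Xi)$ has mean zero and standard deviation $O(p^2/n)$. Since $p^2/n\to\infty$, Chebyshev's inequality applies again. ∎

### 6.3 Identification of the score

Assume from now on that $\delta_n$ has a finite limit. Then $p\le n^{1-1/m}$ for large $n$. All results of Section 5 are available with $\eta=1/m$ and $b=n^{\eta/2}$.

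**Lemma 6.2.** *There is a function $\tilde\varepsilon(s)$, not depending on $g$, with $\int_0^1\tilde\varepsilon(s)\,ds\to0$ and*
$$\Big|\frac d{ds}\mathbb Eg(W_s)-\mathbb E\big[(G(W_s)-s\sigma_n^2)\,g(W_s)\big]\Big|\le\tilde\varepsilon(s)\|g\|_\infty,\qquad 0<s<1.$$

*Proof.* *Step 1: Reduction to a deterministic tensor.* By Lemma 6.1 and (6.5), $G(W_s)-s\sigma_n^2$ differs from $F$ by $o(1)$ in $L^2$, uniformly in $s$. Applying Lemma 5.2 $m$ times gives
$$\mathbb E[Fg(W_s)]=\big\langle\mathcal L^mF,\mathbb E\nabla^mg(W_s)\big\rangle+\sum_{j=0}^{m-1}\mathbb E\big\langle\mathcal K\mathcal L^jF,\nabla^{j+1}g(W_s)\big\rangle.$$
The tensor $\mathcal L^mF$ is deterministic. By Lemmas 5.1 and 5.2, the last sum is $O(\delta_n\sqrt{p/n})\|g\|_\infty$.

In view of Lemmas 5.1 and 5.4, it remains to show that the symmetric part of $\mathcal L^mF$ is within $o(1)$ of $n^{1-m/2}(\bar c_m-\bar c_m')/m!$, uniformly in $s$.

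*Step 2: Computation of the tensor.* The definition of $\mathcal L$ and Lemma A.1(d) give
$$(\mathcal L^mF)(\Theta)=\frac1{m!}\big[\mathrm{Tr}(B(\Theta)\nabla_z^2)\big]^mF=\frac1{m!}\,\mathbb E\big[F\,\langle\Theta,W_s\rangle^m\big].$$
Fix a tuple $\mathbf i$ in the sum defining $F$, and apply Wick's formula. Since the corresponding term lies in the chaos of order $2m$, each of its $2m$ Gaussian vectors must be paired with a vector in $\langle\Theta,W_s\rangle^m$. Every resulting monomial in $\Theta$ therefore corresponds to a multigraph on $\{i_1,\ldots,i_m\}$ in which all degrees equal two.

Each pairing produces a product of traces. Within a trace, copies of $D$ from $F$ alternate with copies from $\langle\Theta,W_s\rangle^m$. A trace containing $2k$ copies of $D$ is $O(n^{1-k})$. The product is thus $O(1/n)$, unless every trace contains exactly two copies.

In that exceptional case, every edge of the cycle $\mathbf i$ is matched with the same edge in one factor $\langle\Theta,W_s\rangle$. There are $m!$ assignments of factors to edges and two orientations per edge. These pairings contribute
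$$m!\,2^m\prod_{r=1}^mt_2(i_r,i_{r+1})\,\Theta_{i_ri_{r+1}}.$$
Since the second kernels agree, (6.2) gives $\prod_rt_2(i_r,i_{r+1})=\Pi(\mathbf i)+O(b/n)$. Inserting (6.4),
$$(\mathcal L^mF)(\Theta)=n^{1-m/2}\,\frac{2^{m-1}}m\sum\nolimits^*\Delta(\mathbf i)\,\Theta_{i_1i_2}\cdots\Theta_{i_mi_1}+\mathcal E(\Theta). \tag{6.6}$$
Each monomial arises from a bounded number of tuples. Hence $\mathcal E$ has $O(p^m)$ coefficients, each of size $O(n^{1-m/2}b/n)$.

*Step 3: Comparison.* The norm of a symmetric tensor of order $m$ is at most a constant times the Euclidean norm of the coefficients of its polynomial. The tensor associated with $\mathcal E$ therefore has norm $O(\delta_nb/n)$.

By (5.4) and (6.1), the main term of (6.6) is $n^{1-m/2}(\bar c_m-\bar c_m')(\Theta)/m!$ with the tuples containing a repeated index omitted. There are $O(p^{m-1})$ such tuples, and they contribute a tensor of norm $O(\delta_np^{-1/2})$. Both errors tend to zero. ∎

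### 6.4 The critical window

Let $\nu_s$ be the law of $W_s$, and put $\sigma^2=\lim\sigma_n^2$. By Lemma 5.4, $d_{TV}(\nu_{-1},\nu_0)\to0$ and $d_{TV}(\nu_1,\nu_2)\to0$. It remains to compare $\nu_0$ with $\nu_1$.

Define $\Lambda_s=\exp(sG-s^2\sigma_n^2/2)$. For $M>1$, choose a smooth, compactly supported function $\omega:\mathbb R\to[0,1]$ that equals one on $[-M,M]$. Fix $u\in[0,1]$ and a test function $g$ with $\|g\|_\infty\le1$, and set
$$g_s=g\,\omega(G)\,\Lambda_u/\Lambda_s,\qquad0\le s\le u.$$
These test functions are bounded uniformly in $n$, $s$ and $g$, and they satisfy $\partial_sg_s=-(G-s\sigma_n^2)g_s$. Lemma 6.2 therefore gives
$$\Big|\frac d{ds}\mathbb Eg_s(W_s)\Big|\le C_\omega\,\tilde\varepsilon(s).$$
Integrating from $0$ to $u$ and taking the supremum over $g$ shows that
$$\omega(G)\,\nu_u-\omega(G)\,\Lambda_u\,\nu_0\to0\quad\text{in total variation norm}. \tag{6.7}$$
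Also, (6.5) implies $\nu_u(|G|>M)\le C/M^2$, uniformly in $u$ and $n$.

Pass to a subsequence along which $G(W_0)$ converges in distribution to some $G_\infty$. Taking total masses in (6.7), and then letting $M\to\infty$, yields
$$\mathbb Ee^{uG_\infty}=e^{u^2\sigma^2/2},\qquad0\le u\le1.$$
Both sides extend analytically to $0<\mathrm{Re}\,u<1$ and continuously to the boundary of this strip. Their values on the imaginary axis therefore agree, so $G_\infty\sim N(0,\sigma^2)$.

Finally, (6.7) with $u=1$ gives
$$2\,d_{TV}(\nu_0,\nu_1)=\int\omega(G)\,|\Lambda_1-1|\,d\nu_0+O(M^{-2})+o(1).$$
Letting first $n\to\infty$ and then $M\to\infty$, one obtains
$$d_{TV}(\nu_0,\nu_1)\to\tfrac12\,\mathbb E\big|e^{G_\infty-\sigma^2/2}-1\big|=2\Phi(\sigma/2)-1.$$
This completes the proof of Theorem 2.2. For $\sigma>0$, relation (6.7) also shows that the event $\{G>\sigma_n^2/2\}$ asymptotically attains the distance, as stated in Section 4. ∎

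## 7 Proof of Theorem 2.1 and Corollary 2.1

For an MA($q$) process, both $\mathrm{Tr}[(\Theta\Psi(\theta))^j]$ and $\prod_{r=1}^j\psi(\mathbf a_r,\theta)$ are trigonometric polynomials of degree at most $jq$. The function $\cos^j(\tau\theta)$ is a linear combination of the functions $\cos(k\tau\theta)$ with $0\le k\le j$ and $k\equiv j\pmod2$. By the definition of $m$, one has $m\ge3$ and $\tau>(m-2)q$.

If $j<m$ is odd, then $\tau>jq$. If $j<m$ is even, then $2\tau>2(m-2)q\ge jq$. In either case, no nonconstant term of $\cos^j(\tau\theta)$ contributes to $Q_j$ or to $\mathcal R_\tau^{(j)}$. The same is true at the larger lag $\tau'$. These quantities therefore agree at the two lags for $2\le j<m$. Theorem 2.3 with $\eta=2/m$ now proves part (a) and Corollary 2.1.

For $j=m$, one has $3\tau>3(m-2)q\ge mq$. Only the term with $k=1$ contributes, and hence
$$\mathcal R_\tau^{(m)}-\mathcal R_{\tau'}^{(m)}=2^{1-m}\binom m{(m-1)/2}(\gamma_\tau-\gamma_{\tau'}).$$
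Thus $K_m=K$, and part (b) follows from Theorem 2.2.

For part (c), choose $\mathbf a$ in the support of $F^{\mathcal A}$ with $f_0(\mathbf a)f_q(\mathbf a)\ne0$. By continuity, it suffices to show that $\gamma_\tau\ne\gamma_{\tau'}$ at $(\mathbf a,\ldots,\mathbf a)$. If $\tau=mq$, then $\gamma_\tau=(f_0(\mathbf a)f_q(\mathbf a))^m$ and $\gamma_{\tau'}=0$.

If $q=1$, then $(|\gamma_h|)_{h\in\mathbb Z}$ is the $m$-fold convolution of the sequence $(x,y,x)$ on $\{-1,0,1\}$, where
$$x=|f_0(\mathbf a)f_1(\mathbf a)|>0,\qquad y=f_0(\mathbf a)^2+f_1(\mathbf a)^2>x.$$
Let $d_h$ be the difference between the values at $h$ and $h+1$ of a convolution power. By symmetry, $d_{-1}=-d_0$. One further convolution replaces $d_0$ by $(y-x)d_0+xd_1$, and replaces $d_h$ by $xd_{h-1}+yd_h+xd_{h+1}$ for $h\ge1$. Induction gives
$$|\gamma_0|>|\gamma_1|>\cdots>|\gamma_m|>0,\qquad\gamma_h=0\quad(h>m).$$
Since $\tau\le m$ and $\tau<\tau'$, it follows that $|\gamma_\tau|>|\gamma_{\tau'}|$. ∎

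## Appendix A Technical lemmas

The first lemma collects standard facts of Gaussian calculus; see Nourdin and Peccati (2012, Chapters 1 and 2). The $r$th Wiener chaos is the span of the Hermite polynomials of total degree $r$.

**Lemma A.1.** *Let $z$ be a standard Gaussian vector, and put $\partial^*u=z\cdot u-\mathrm{div}\,u$ for a polynomial vector field $u$.*

*(a) If $g$ is smooth, and $g$ and its gradient grow at most polynomially, then $\mathbb E[g\,\partial^*u]=\mathbb E[\nabla g\cdot u]$.*

*(b) If a polynomial $F$ and a vector field $u$ have degree at most $r$, then $\|\nabla F\|_2^2\le r\|F\|_2^2$ and $\|\partial^*u\|_2^2\le(r+1)\|u\|_2^2$. Moreover, $(\mathbb E|F|^k)^{1/k}\le(k-1)^{r/2}\|F\|_2$ for $k\ge2$. The two $L^2$ bounds extend to tensors by summing over entries.*

*(c) The operator $\nabla$ lowers the chaos order by one, and $\partial^*$ raises it by one. If $F$ lies in the $r$th chaos, then $\partial^*\nabla F=rF$.*

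*(d) If $F$ lies in the $r$th chaos and $P$ is a polynomial of degree at most $r$, with homogeneous part $P_r$ of degree $r$, then $\mathbb E[FP]=P_r(\nabla)F$.*

**Lemma A.2** (Halko, Martinsson and Tropp, 2011, Proposition 10.4). *Let $Y$ be a $p\times N$ matrix with independent standard Gaussian entries, where $p\ge2$ and $N\ge p+4$. For all $t\ge1$,*
$$\mathbb P\Big(\lambda_{\min}(YY^T)^{-1/2}\ge\frac{e\sqrt N}{N-p+1}\,t\Big)\le t^{-(N-p+1)}.$$
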